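# Momentum with Local Steps Removes Heterogeneity under Cyclic Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zaccone, Karimireddy and Masone showed that heavy-ball momentum under cyclic client participation has a polynomially decaying error, governed by the heterogeneity $G$, for constant and polynomial step-sizes. They also argued that local steps bring no advantage. We study how far this conclusion extends. For every period and every constant momentum factor $\beta\in(0,1)$, we construct a periodic schedule of nonnegative server step-sizes and local step counts under which FedAvgM simulates heavy ball with full participation. On smooth strongly convex clients it reaches accuracy $\varepsilon$ in $\mathcal O(\log(1/\varepsilon))$ rounds, independently of $G$. Heterogeneity costs only $\mathcal O(\log G)$ local steps per round, and this order is necessary. Conversely, if the server step-sizes stay below $(1-\sqrt\beta)^2$, one two-client problem forces an error of order $G^2/T^2$, even when all step-sizes and local step counts are chosen in hindsight. For $\beta\ge1/2$, this threshold is tight up to an absolute constant.

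## I. Introduction

When groups of clients take turns training a model, each group evaluates its gradient at a different point. The gradients then fail to cancel at the optimum, and the iterates oscillate. The usual remedies are to shrink the step-size, which gives a polynomial rate, or to store information about absent clients.

Server momentum already stores something about past rounds, so one may hope that it suffices. Zaccone, Karimireddy and Masone [1] gave evidence to the contrary. On two alternating quadratic clients, they obtained an error $\Theta(G^2/(\mu T^2))$ for a tuned constant step-size, and no better rate for polynomially decreasing ones. Their theorems are proved for one local step. They extend the conclusion to local training by observing that further steps only change the coefficients of a linear system.

Those coefficients change in a useful way. After long local training, a client pulls the model towards its own minimizer with a stiffness that no longer depends on its objective. The server then controls a *known* oscillator with an unknown center. This raises the question: *can local training make classical momentum cancel heterogeneity, with no additional state?*

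It can. Three long rounds on one client return the model to its starting point and preserve its momentum up to a known factor. The client's minimizer cancels. The next client can therefore add its gradient to the momentum at the same point.

**Contributions.**

- We give an explicit schedule for which FedAvgM converges linearly, in a number of rounds independent of $G$, for all smooth strongly convex clients (Theorems III.4 and III.5).
- We extend the $G^2/T^2$ lower bound to all step-size rules and all amounts of local training below critical damping (Theorem III.6). For $\beta\ge1/2$, the bound fails a constant factor above that level (Theorem III.7).
- We show that the remaining logarithmic dependence on $G$ is necessary (Theorem III.8).

## II. Related Works

FedAvgM [2] adds momentum at the server, and FedCM [3] adds it to the local steps. Cheng et al. [4] showed that momentum removes the bounded heterogeneity assumption under full participation. GHBM [5] addresses cyclic participation by changing the momentum rule so that it spans a window of rounds. Incremental aggregated gradients [6] and SCAFFOLD [7] obtain linear rates by storing one vector per client. Our construction keeps the classical rule and stores only the last two models.

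Without additional state, the guarantees we know of are polynomial. Cho et al. [8] proved an $\tilde{\mathcal O}(1/T^2)$ rate for cyclic FedAvg. Shaw and Whalley [9] showed that momentum with a symmetric order improves the polynomial order of the step-size bias. The lower bounds for shuffling [10, 11] and for sequential federated learning [12] concern constant step-sizes without momentum. Our hard instance borrows from [11] the use of a quadratic with different curvatures on the two sides of its minimum.

Our construction uses an identity from geometrical optics: three thin lenses can realize propagation over a negative distance [13]. Related lens systems appear in ray-optics cloaking [14]. The identity is classical, and our contribution is its realization by local training.

## III. The Effect of Local Steps on Momentum

### A. Preliminaries

**Setting.** The clients are divided into $p\ge2$ cohorts of equal size. Round $t=1,2,\dots$ uses cohort $i\equiv t \pmod p$. Let $F_i$ be the average objective of cohort $i$, and let $f=\frac1p\sum_iF_i$ have minimizer $\theta^*$. We write $\mathcal E(\theta)=f(\theta)-f(\theta^*)$.

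**Algorithm.** In round $t$, each active client starts at $\theta^{t-1}$ and takes $J_t\ge1$ full-batch gradient steps of size $\eta$. Let $\Delta^t$ be $\theta^{t-1}$ minus the average of their outputs. FedAvgM sets

$$\theta^t=\theta^{t-1}+\beta(\theta^{t-1}-\theta^{t-2})-\gamma_t\Delta^t,\qquad \theta^{-1}=\theta^0. \tag{1}$$

This is the update studied in [1], where the server step-size $\gamma_t\ge0$ is written $\eta_t(1-\beta)$. Unlike [1], we let $J_t$ vary. We denote the momentum term by $\omega^t=\beta(\theta^t-\theta^{t-1})$.

In (1) the momentum is the displacement of the model. The server therefore cannot freeze the model while accumulating gradients, as it could with a separate gradient buffer.

**Types of rounds.** We use three types.

- An *idle round* has $\gamma_t=0$.
- A *gradient round* has $J_t=1$, so $\Delta^t=\eta\nabla F_i(\theta^{t-1})$.
- A *long round* has $J_t=J$ for a large $J$. In the limit $J=\infty$, we have $\Delta^t=\theta^{t-1}-c_i$, where $c_i$ is the average of the client minimizers in cohort $i$.

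### B. Assumptions

**Assumption III.1 (Regularity).** Every client objective $f_j$ is $\mu$-strongly convex and $L$-smooth, and $0<\eta\le1/L$. We set $\kappa=L/\mu$.

**Assumption III.2 (Heterogeneity).** Every client satisfies $\|\nabla f_j(\theta^*)\|\le G$.

The second assumption only names a quantity that is always finite. Our lower bound instances satisfy the stronger condition of [1], since $\|\nabla f_j-\nabla f\|\le G$ holds everywhere.

### C. Schedule Construction

Fix $\beta\in(0,1)$ and a positive multiple $n$ of $p$. The default choice is $n=p$. Define

$$m=3n+1,\qquad q=\beta^n,\qquad h=\sum_{j=0}^{n-1}\beta^j,\qquad \ell=h+q^3,\qquad S=\sum_{j=0}^{3n}\beta^j .$$

A *block* consists of $m$ rounds, numbered $0,\dots,3n$. Round $0$ is a gradient round. Rounds $n,2n,3n$ use the same cohort as round $0$ and are long rounds, with respective server step-sizes

$$\frac{S}{h\ell},\qquad \frac{S}{qh^2},\qquad \frac{qS}{h\ell}. \tag{2}$$

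All other rounds are idle.

**Lemma III.3 (A block adds a gradient without moving the model).** Let $J=\infty$. Suppose a block starts after round $t_0$, and its gradient round uses cohort $i$ and step-size $\gamma$. Then

$$\theta^{t_0+m}=\theta^{t_0},\qquad \omega^{t_0+m}=\beta^m\big(\omega^{t_0}-\gamma\eta\nabla F_i(\theta^{t_0})\big).$$

*Proof sketch.* After rescaling the momentum, idle rounds act as free propagation of a ray, and long rounds act as lenses centered at $c_i$. The step-sizes (2) make the product of these maps the identity. The full proof is in Appendix B. ∎

Since $m\equiv1\pmod p$, consecutive blocks use consecutive cohorts. One period of our schedule consists of $p$ blocks. Put $N=pm$ and $B=\beta^N$. For a parameter $\alpha>0$, the gradient round of block $i\in\{1,\dots,p\}$ has step-size

$$\bar\gamma\,\beta^{m(i-1)},\qquad\text{where}\quad \bar\gamma=\frac{\alpha}{p\,\eta\,S\,\beta^{m(p-1)}}. \tag{3}$$

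In the last block, the long rounds are replaced by idle rounds, so the accumulated momentum moves the model.

### D. Convergence under Periodic Step-sizes

**Theorem III.4.** Let $0<\alpha\le(1-B)/L$, and run the schedule above. Write $x_k=\theta^{kN}$ and $x_{-1}=x_0$.

(a) If $J=\infty$, then

$$x_{k+1}=x_k-\alpha\nabla f(x_k)+B(x_k-x_{k-1}),\qquad \mathcal E(x_k)\le(1-\alpha\mu)^k\,\mathcal E(\theta^0).$$

(b) There is a constant $C$, depending only on $p,n,\beta,\mu,L,\eta,\alpha$, such that for $J\ge(\log C)/(\mu\eta)$,

$$\mathcal E(x_k)\le 2e^{-\alpha\mu k/2}\,\mathcal E(\theta^0)+C\,e^{-2\mu\eta J}\,\frac{G^2}{\mu}.$$

In particular, take $n=p$, $\eta=1/L$ and $\alpha=(1-B)/L$. Any accuracy $\varepsilon\le\mathcal E(\theta^0)/2$ is then reached with

$$T=\mathcal O\Big(\Big(p^2+\frac1{1-\beta}\Big)\kappa\log\frac{\mathcal E(\theta^0)}{\varepsilon}\Big),\qquad J=\mathcal O\Big(\kappa\log\Big(C+\frac{CG^2}{\mu\varepsilon}\Big)\Big).$$

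*Proof sketch.* By Lemma III.3, all $p$ gradients in a period are evaluated at $x_k$. The factors in (3) give them equal weights. A finite $J$ perturbs each period by an exponentially small amount. The full proof is in Appendix B. ∎

The step-sizes in this theorem depend on neither $G$ nor $\varepsilon$. If they may depend on both, the factor $p^2$ improves to $p$. For fixed $\beta$, this is the round complexity of gradient descent with a dedicated accumulator.

**Theorem III.5.** Let $\eta=1/L$, $\varepsilon\le\mathcal E(\theta^0)/2$ and $H=2+G^2/(\mu\varepsilon)$. There is a schedule of period $5p$ that reaches accuracy $\varepsilon$ in

$$\mathcal O\Big(\Big(p+\frac1{1-\beta}\Big)\kappa\log\frac{\mathcal E(\theta^0)}{\varepsilon}\Big)$$

rounds. It has $0\le\gamma_t\le CH^{1/4}$ and $J_t\le C\log H$, where $C$ depends only on $p,\beta,\mu,L$.

*Proof sketch.* Collect all gradients in $p$ consecutive rounds with tiny steps. Four long rounds then convert the tiny momentum into a full step. The full proof is in Appendix B. ∎

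### E. Convergence below Critical Damping

The construction makes the model overshoot a client's minimizer and come back. When the steps are too small to cause overshooting, no tuning gives a fast rate.

Let $\varphi(s)=\frac\mu2s^2$ for $s\ge0$, and $\varphi(s)=\frac{3\mu}2s^2$ for $s<0$. Consider two clients on $\mathbb R^2$:

$$f_\pm(\theta)=\varphi(\theta_1)+\varphi(\theta_2)\pm\frac{G}{\sqrt2}(\theta_1-\theta_2). \tag{4}$$

They are $\mu$-strongly convex and $3\mu$-smooth, and $\theta^*=0$.

**Theorem III.6.** There is an absolute constant $c>0$ with the following property. Let $\beta\in[0,1)$, and run (1) on (4) from $\theta^0=(\rho,\rho)$ with $\rho>0$. Use one client per round, in any order. Allow any local step-sizes $\eta_t\in(0,1/(3\mu)]$, any $J_t\ge1$, and any $\gamma_t\ge0$ such that

$$\gamma_t\min\{1,\,3\mu\eta_tJ_t\}\le(1-\sqrt\beta)^2. \tag{5}$$

Then, for every $T\ge1$,

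$$\mathcal E(\theta^T)\ge c\,\min\Big\{\mathcal E(\theta^0),\ \frac{(1-\beta)^2G^2}{\mu T^2}\Big\}.$$

*Proof sketch.* Heterogeneity drives $\theta_1-\theta_2$ away from zero. The asymmetry of $\varphi$ turns this motion into a positive input to $\theta_1+\theta_2$. Under (5), the impulse response is nonnegative, so inputs from different rounds cannot cancel. The full proof is in Appendix B. ∎

**Adaptive rules.** The instance is fixed before the schedule is chosen. The theorem therefore covers line searches, adaptive client selection and tuning in hindsight, provided (5) holds.

Condition (5) holds for all local training whenever $\gamma_t\le(1-\sqrt\beta)^2$. This cap has the right order.

**Theorem III.7.** For each $p$ there is a constant $C_p$ such that, for every $\beta\in[1/2,1)$, some periodic schedule satisfies

$$0\le\gamma_t\le C_p(1-\sqrt\beta)^2$$

and both parts of Theorem III.4, with $\alpha=(1-\beta)\eta$ and $n<p+1/(1-\beta)$.

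*Proof sketch.* Take $n$ of order $1/(1-\beta)$, and spread each long round over order $n$ visits of its cohort. A fixed point argument restores exact cancellation. The full proof is in Appendix B. ∎

**Both ingredients matter.** Take $p=2$ and $\beta$ close to one, so that this schedule has $\gamma_t\le1$. On (4), its round complexity is independent of $G$. If we change only the momentum factor to zero, (5) holds, and a small fixed accuracy requires $\Omega(G)$ rounds. For sufficiently small $\eta$, the same happens if we change only the local step counts to one.

### F. The Remaining Cost of Heterogeneity

With bounded server step-sizes and a fixed number of rounds, the logarithm in Theorem III.4 is necessary. This already holds for the instance of [1] when its curvature is unknown.

**Theorem III.8.** Fix $T$, $\Gamma$, $\beta\in[0,1)$, $\mu<L$ and $\eta\in(0,1/L]$. There is a constant $C$, depending only on these parameters, with the following property. For any $G$, any $\theta^0$, and any predetermined schedule with $\gamma_t\in[0,\Gamma]$ and $J_t\le J$, there is a $\lambda\in[\mu,L]$ and an alternating order of the clients $\frac\lambda2\theta^2\pm G\theta$ such that

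$$|\theta^T|\ge\min\{|\theta^0|/2,\ e^{-CJ}G\}.$$

*Proof sketch.* The zero-state response is a polynomial in $\lambda$ of degree less than $TJ$. Once negligible step-sizes are discarded, its leading coefficient prevents it from being uniformly small. The full proof is in Appendix B. ∎

## IV. Numerical Example

We evaluate one period by hand on the clients $\frac12\theta^2\pm100\,\theta$. Take $p=n=2$, $\beta=0.9$, $\eta=0.1$, $\bar\gamma=1$ and $J=\infty$, and start at $\theta^0=\theta^*=0$. Nonzero entries are rounded.

| Round $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9–14 |
|---|---|---|---|---|---|---|---|---|---|
| Type | gradient | idle | long | idle | long | idle | long | gradient | idle |
| $\gamma_t$ | 1 | 0 | 1.129 | 0 | 1.784 | 0 | 0.915 | 0.478 | 0 |
| $\theta^t$ | −10 | −19 | −118.57 | −208.19 | −95.82 | 5.31 | 0 | 0 | 0 |

Round 7 returns the model to its starting point. In round 8, the second client's gradient cancels the first one. From any starting point and for any $G$, the models at the ends of periods follow heavy ball with $\alpha\approx0.499$ and $B\approx0.229$.

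The table also shows a limitation. Within a period, the model makes excursions of order $G/\mu$, so it must be read at the end of a period.

## V. Conclusions

The polynomial barrier of [1] extends to every schedule below critical damping. For two clients and $\beta\ge1/2$, a constant factor increase in the allowed server step-size lets local training remove heterogeneity from the round complexity. This is consistent with the theorems of [1], but it shows that their reduction to one local step does not hold for general schedules.

Our construction relies on exact gradients and a known period, and we do not claim that it is practical. It also does not transfer directly to FedCM, whose effective momentum coefficient vanishes as $J\to\infty$. Whether FedCM admits a similar schedule remains open.

## Appendix: Deferred Proofs

### A. Auxiliary Lemmas

Define the determinant-one matrices

$$D(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix},\qquad K(k)=\begin{pmatrix}1&0\\-k&1\end{pmatrix}.$$

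They satisfy $D(s)D(s')=D(s+s')$ and $K(k)K(k')=K(k+k')$.

**Lemma A.1 (Transfer matrices).** Let $\beta>0$, and number the rounds after $t_0$ by $j=0,1,\dots$. Put $y_j=\theta^{t_0+j}$ and $u_j=\beta^{-j}(y_{j+1}-y_j)$, so that $u_{-1}=\omega^{t_0}$. If round $j$ has step-size $\gamma$ and client update $\Delta$, then

$$u_j=u_{j-1}-\beta^{-j}\gamma\Delta,\qquad y_{j+1}=y_j+\beta^ju_j,\qquad \omega^{t_0+j+1}=\beta^{j+1}u_j .$$

In particular, a long round of cohort $i$ with $J=\infty$ multiplies $(y_j-c_i,\,u_{j-1})^\top$ by $D(\beta^j)K(\beta^{-j}\gamma)$. An idle round multiplies it by $D(\beta^j)$.

*Proof.* Subtract $\theta^{t-1}$ from (1) and divide by $\beta^j$. ∎

We call $\beta^{-j}\gamma$ the *power* of a long round.

**Lemma A.2 (Three lenses, cf. [13]).** The matrix $M=K(k_3)D(b)K(k_2)D(a)K(k_1)$ satisfies

$$M_{12}=a+b-abk_2,\qquad M_{11}=1-bk_2-M_{12}k_1,\qquad M_{22}=1-ak_2-M_{12}k_3. \tag{6}$$

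If $a,b,\ell>0$ and $S=a+b+\ell$, then $(k_1,k_2,k_3)=\big(\frac S{a\ell},\frac S{ab},\frac S{b\ell}\big)$ gives $M=D(-\ell)$.

*Proof.* Direct multiplication gives (6). The stated powers give $M_{12}=-\ell$ and $M_{11}=M_{22}=1$. Since $\det M=1$, we get $M_{21}=0$. ∎

The next lemma is a standard Lyapunov estimate.

**Lemma A.3 (Heavy ball).** Let $B\in(0,1)$ and $0<\alpha\le(1-B)/L$. Put $w^+=Bw-\alpha\nabla f(x)$ and $x^+=x+w^+$, and define

$$V(x,w)=\mathcal E(x)+\frac B{2\alpha}\|w\|^2.$$

Then $V(x^+,w^+)\le(1-\alpha\mu)V(x,w)$. Moreover, $\sqrt V$ is Lipschitz and is at least a constant times $\|x-\theta^*\|+\|w\|$. Both constants depend only on $\mu,L,\alpha,B$.

*Proof.* Write $g=\nabla f(x)$. Expanding $\|w^++\alpha g\|^2=B^2\|w\|^2$ gives

$$\langle g,w^+\rangle=\frac{B^2\|w\|^2-\|w^+\|^2}{2\alpha}-\frac\alpha2\|g\|^2 .$$

By smoothness and $\|g\|^2\ge2\mu\mathcal E(x)$,

$$\mathcal E(x^+)+\frac{1-\alpha L}{2\alpha}\|w^+\|^2\le(1-\alpha\mu)\mathcal E(x)+\frac{B^2}{2\alpha}\|w\|^2 .$$

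Now use $B\le1-\alpha L\le1-\alpha\mu$. The remaining claims follow from $\|\nabla f\|^2\le2L\mathcal E$ and $\mathcal E(x)\ge\frac\mu2\|x-\theta^*\|^2$. ∎

**Lemma A.4 (Positive impulse response).** Let $e_t\in[0,(1-\sqrt\beta)^2]$, and define

$$(\mathcal LZ)_t=Z_t-(1+\beta-e_t)Z_{t-1}+\beta Z_{t-2}.$$

For each $T$ there are weights $W_t\in[0,1/(1-\beta)]$ with $s:=\sum_{t=1}^TW_te_t\le1$ such that every sequence with $Z_{-1}=Z_0$ satisfies

$$Z_T=(1-s)Z_0+\sum_{t=1}^TW_t(\mathcal LZ)_t .$$

*Proof.* Let $y$ solve $(\mathcal Ly)_t=0$ for $t>t_0$, with $y_{t_0}=1$ and $y_{t_0-1}\in\{0,1\}$. Since $1+\beta-e_t\ge2\sqrt\beta$, induction gives

$$y_t\ge2\sqrt\beta\,y_{t-1}-\beta y_{t-2}\ge\sqrt\beta\,y_{t-1}\ge0 .$$

Let $W_{t_0}$ be $y_T$ in the case $y_{t_0-1}=0$. In that case, nonnegativity gives $y_t-y_{t-1}\le\beta(y_{t-1}-y_{t-2})\le\beta^{t-t_0}$. Hence $W_{t_0}\le1/(1-\beta)$.

By superposition, $Z_T=PZ_0+\sum_tW_t(\mathcal LZ)_t$. Here $P\ge0$ is $y_T$ for the initial values $y_0=y_{-1}=1$. Taking $Z\equiv1$ shows that $P=1-s$. ∎

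### B. Proofs of Main Theorems

#### 1) Proof of Lemma III.3

By Lemma A.1, the gradient round gives $u_0=\omega^{t_0}-\gamma\eta\nabla F_i(\theta^{t_0})$. The block then maps $(y_0-c_i,u_0)^\top$ to $(y_m-c_i,u_{m-1})^\top$ through

$$D(q^3)\,K(k_3)\,D(b)\,K(k_2)\,D(a)\,K(k_1)\,D(h),\qquad a=qh,\quad b=q^2h .$$

The powers $k_1,k_2,k_3$ are the step-sizes (2) divided by $q,q^2,q^3$. They equal $S/(a\ell)$, $S/(ab)$ and $S/(b\ell)$, and $a+b+\ell=S$.

By Lemma A.2, the product is $D(q^3-\ell+h)=I$. Thus $y_m=y_0$ and $\omega^{t_0+m}=\beta^mu_0$. ∎

#### 2) Proof of Theorem III.4

**Exact local minimization.** Suppose a period starts with model $x$ and momentum term $\omega$. By Lemma III.3 and (3), after $i\le p-1$ blocks the model is still $x$, and the momentum term is

$$\beta^{mi}\Big(\omega-\bar\gamma\eta\sum_{j\le i}\nabla F_j(x)\Big).$$

The gradient round of the last block therefore gives

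$$u_0=\beta^{m(p-1)}\big(\omega-\bar\gamma\eta p\nabla f(x)\big).$$

The remaining rounds are idle, so the period ends with $x^+=x+Su_0$ and $\omega^+=\beta^mu_0$. In the variable $w=S\beta^{-m}\omega$, this reads

$$w^+=Bw-\alpha\nabla f(x),\qquad x^+=x+w^+ .$$

Initially $w=0$, so Lemma A.3 proves (a).

**Finitely many local steps.** Let $z=(\theta^t-\theta^*,\theta^{t-1}-\theta^*)$, with $\|z\|$ the larger of the two Euclidean norms. Put $\Gamma=\max_t\gamma_t$ and $\Lambda=3+2\Gamma$.

Each client minimizer lies within $G/\mu$ of $\theta^*$. Each local step contracts the distance to that minimizer by a factor $1-\mu\eta$. Three facts follow.

- Each round increases $\|z\|+G/\mu$ by a factor of at most $\Lambda$.
- Each round of the schedule with $J=\infty$ is $\Lambda$-Lipschitz in $z$.
- From the same state, a long round and its $J=\infty$ version differ by at most $\Gamma\zeta(\|z\|+G/\mu)$, where $\zeta=e^{-\mu\eta J}$.

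Telescoping over a period that starts at $z$, the two final states differ by at most

$$N\Lambda^N\zeta\,(\|z\|+G/\mu). \tag{7}$$

Let $r_k$ be the value of $\sqrt V$ after $k$ periods. Lemma A.3 and (7) give

$$r_{k+1}\le(1-\alpha\mu/2)\,r_k+C_1\zeta\,(r_k+G), \tag{8}$$

where $C_1$ depends only on the listed parameters. If $C_1\zeta\le\alpha\mu/4$, then

$$r_k\le(1-\alpha\mu/4)^kr_0+\frac{4C_1\zeta G}{\alpha\mu}.$$

Since $\mathcal E(x_k)\le r_k^2$ and $r_0^2=\mathcal E(\theta^0)$, squaring proves (b). The round count follows from $N/(1-\beta^N)\le N+1/(1-\beta)$. ∎

#### 3) Proof of Theorem III.5

Set $N=5p$, $B=\beta^N$ and $\alpha=(1-B)/L$, and define $q,h$ with $n=p$. Constants in this proof depend only on $p,\beta,\mu,L$.

Rounds $j=0,\dots,p-1$ of a period are gradient rounds. Rounds $p,2p,3p,4p$ are long rounds with powers $k_1,k,k,k_4$. The other rounds are idle.

**Long rounds.** First take $J=\infty$. Let $a_i=q^ih$ and $M=D(a_3)K(k)D(a_2)K(k)D(a_1)$. As $k\to\infty$,

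$$M_{11}=a_2a_3k^2+\mathcal O(k),\qquad M_{12}=a_1a_2a_3k^2+\mathcal O(k),\qquad M_{22}=a_1a_2k^2+\mathcal O(k).$$

For large $k$, the powers $k_1=(M_{11}-1)/M_{12}$ and $k_4=(M_{22}-1)/M_{12}$ are positive and bounded. The matrix $K(k_4)MK(k_1)$ has unit diagonal and determinant one, so it equals $D(M_{12})$.

The last $4p$ rounds therefore act as $D(d)$, where $d=M_{12}+a_4$. Every sufficiently large $d$ is attainable, with server step-sizes $\mathcal O(\sqrt d)$.

**Gradient rounds.** Give round $j<p$ the step-size $\alpha\beta^j/(dp\eta)$. Let the period start with model $x$ and momentum term $\omega$, and put $w=d\omega/B$. By Lemma A.1,

$$w^+=Bw-\frac\alpha p\sum_{j=0}^{p-1}\nabla F_{j+1}(y_j),\qquad x^+=y_p+w^+ .$$

Let $A=\|x-\theta^*\|+\|w\|+G/\mu$. We have $u_{-1}=Bw/d$ and $\|\nabla F_i(y)\|\le G+L\|y-\theta^*\|$. Induction on $j\le p$ then gives $\|u_{j-1}\|+\|y_j-x\|=\mathcal O(A/d)$. Hence $(x^+,w^+)$ is within $\mathcal O(A/d)$ of the update in Lemma A.3.

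**Conclusion.** By (7), a finite $J$ adds an error of at most $d^{\mathcal O(1)}e^{-\mu\eta J}A$. This is at most $A/d$ for some $J=\mathcal O(\log d)$. Thus (8) holds with $\zeta=1/d$ and with $C_1$ independent of $d$. For large $d$, we obtain

$$\mathcal E(\theta^{kN})\le2e^{-\alpha\mu k/2}\mathcal E(\theta^0)+\mathcal O\Big(\frac{G^2}{\mu d^2}\Big).$$

Choose $d$ to be a sufficiently large constant times $\sqrt H$, and count rounds as before. ∎

#### 4) Proof of Theorem III.6

Assume $G>0$. Put $R=G/(\sqrt2\mu)$, $X=\theta_1-\theta_2$ and $Y=\theta_1+\theta_2$. Since $\varphi'(s)=2\mu s-\mu|s|$, a local step of size $\eta$ on $f_\pm$ satisfies

$$Y^+\ge(1-2\mu\eta)Y+\mu\eta|X|,\qquad X^+=(1-\eta\lambda)X\mp2\mu\eta R. \tag{9}$$

Here $\lambda\in[\mu,3\mu]$ is a secant slope of $\varphi'$. Thus $X^+$ is a convex combination of $X$ and the target $\mp2\mu R/\lambda$. The target has absolute value in $[2R/3,2R]$, and its sign is constant within a round.

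**Step 1: $X$ stays bounded.** Fix a round $t$, and drop the index from $\eta_t$ and $J_t$. Write $X^0=X_{t-1},X^1,\dots,X^J$ for the local values.

The function $\psi(s)=1-(1-s\mu\eta)^J$ is increasing and concave on $[0,3]$, with $\psi(0)=0$. Put $\xi=\psi(2)$. Then

$$\psi(1)\ge\xi/2,\qquad \psi(3)\le\min\{3\xi/2,\ 1,\ 3\mu\eta J\}.$$

By (9), for $1\le l\le J$,

$$X^l-X^0=\xi_l(\tau_l-X^0),\qquad |\tau_l|\in[2R/3,2R],\qquad 0\le\xi_l\le\psi(3), \tag{10}$$

and $\xi_J\ge\psi(1)$.

Define $e_t=\gamma_t\xi$ and $e_t'=\gamma_t\xi_J$. By (5), both lie in $[0,(1-\sqrt\beta)^2]$. Also $e_t/2\le e'_t\le3e_t/2$. The server update is

$$X_t-(1+\beta-e_t')X_{t-1}+\beta X_{t-2}=e'_t\tau_J .$$

Since $X_{-1}=X_0=0$, Lemma A.4 with coefficients $e'_t$ gives $|X_t|\le2R$ for all $t$. From now on, $\mathcal L$ uses the coefficients $e_t$.

**Step 2: $Y$ receives a positive input.** For $0\le l<J$, let $\pi_l=(2\mu\eta/\xi)(1-2\mu\eta)^{J-1-l}$. These weights sum to one. Put $A=\sum_l\pi_l|X^l|$. Unrolling (9) gives $Y^J\ge(1-\xi)Y^0+\xi A/2$, and hence

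$$(\mathcal LY)_t\ge e_tA/2 .$$

We claim that $|X^0|\le1537A$. For $J=1$, we have $A=|X^0|$. For $J\ge2$, we have $\xi\ge2\mu\eta(2-2\mu\eta)$, so $\pi_l\le2\mu\eta/\xi\le3/4$.

By symmetry, assume the targets are positive. While $X^l\le R/3$, each local step increases it by at least $\mu\eta R$. Once it exceeds $R/3$, it stays above $R/3$.

Let $r=\xi R/32$. At most $1+2r/(\mu\eta R)$ indices satisfy $|X^l|<r$. Their total weight is at most $3/4+4r/(\xi R)=7/8$. Therefore $A\ge r/8=\xi R/256$.

By (10) and Step 1, $|X^l-X^0|\le6\xi R\le1536A$. Averaging over $l$ with the weights $\pi_l$ proves the claim. Consequently,

$$(\mathcal LY)_t\ge\frac{e_t|X_{t-1}|}{3074}. \tag{11}$$

**Step 3: the input is at least quadratic in the step.** Let $v_t=X_t-X_{t-1}$ and $b_t=v_t-\beta v_{t-1}=e'_t(\tau_J-X_{t-1})$. Expanding squares gives

$$(\mathcal LX^2)_t=e_tX_{t-1}^2+2X_{t-1}b_t+v_t^2+\beta v_{t-1}^2 .$$

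We have $|b_t|\le6e_tR$. By Cauchy–Schwarz,

$$v_t^2+\beta v_{t-1}^2\ge\frac{b_t^2}{2}\ge\frac{e_t^2}{8}\Big(\frac{4R^2}9-4R|X_{t-1}|\Big).$$

Since $e_t\le1$, it follows that

$$(\mathcal LX^2)_t\ge\frac{e_t^2R^2}{18}-13\,e_tR\,|X_{t-1}|. \tag{12}$$

Let $C_0=40000\ge13\cdot3074$, and define $Z=Y+X^2/(C_0R)$. Combining (11) and (12) yields

$$(\mathcal LZ)_t\ge\frac{e_t^2R}{18C_0}.$$

**Step 4: summation.** Take $W_t$ and $s$ from Lemma A.4. Cauchy–Schwarz gives $\sum_tW_te_t^2\ge s^2(1-\beta)/T$. Since $Z_0=2\rho$,

$$Z_T\ge2\rho(1-s)+\frac{s^2(1-\beta)R}{18C_0T}\ge\min\Big\{\rho,\ \frac{(1-\beta)R}{72C_0T}\Big\}.$$

The last step separates the cases $s\le1/2$ and $s>1/2$.

Finally, $Z_T\le|Y_T|+2|X_T|/C_0\le2\|\theta^T\|$, so $\mathcal E(\theta^T)\ge\mu Z_T^2/8$. Since $\mathcal E(\theta^0)=\mu\rho^2$, the theorem follows. ∎

#### 5) Proof of Theorem III.7

Let $n$ be the smallest multiple of $p$ that is at least $1/(1-\beta)$. For $\beta\ge1/2$, we have $q\ge2^{-p-2}$ and $nq\le h\le n$. Constants in this proof depend only on $p$.

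Divide all distances by $n$ and multiply all powers by $n$. This conjugates all the matrices by the same diagonal matrix. In these units, the numbers $a,b,\ell$ from the proof of Lemma III.3 lie in a compact subset of $(0,\infty)$ that depends only on $p$. So do the coordinates of the vector $k^*$ of powers from Lemma A.2.

**Spreading the long rounds.** Fix $\delta\in(0,1)$, and let $r=\lceil\delta n/p\rceil$. For $i=1,2,3$, replace the long round at index $in$ by long rounds at indices $in-lp$, for $0\le l<r$. Give each of them power $k_i/r$. They all use the same cohort. Since $(r-1)p<\delta n$, the three groups are disjoint and avoid round $0$.

In the transfer matrix, $K(k_i)$ is replaced by an ordered product of $r$ factors

$$D(s_l)K(k_i/r)D(-s_l),\qquad 0\le s_l\le\delta .$$

For bounded $k_i$, each factor equals $K(k_i/r)+\mathcal O(\delta/r)$ and has norm $1+\mathcal O(1/r)$. The product is therefore $K(k_i)+\mathcal O(\delta)$, uniformly in $r$.

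**Restoring the identity.** Let $\Psi_0(k)=(M_{11},M_{12},M_{22})$ be given by (6). Let $\Psi(k)$ be the same entries after spreading. Consider the closed ball around $k^*$ of radius $\frac12\min_ik_i^*$. On this ball, $\Psi-\Psi_0=\mathcal O(\delta)$.

Equations (6) can be solved for $k$ whenever $M_{12}\ne0$. Hence $\Psi_0^{-1}$ is uniformly Lipschitz on a neighborhood of fixed size around $y^*=(1,-\ell,1)$. For a small enough $\delta$ depending only on $p$, the continuous map

$$k\mapsto\Psi_0^{-1}\big(y^*+\Psi_0(k)-\Psi(k)\big)$$

sends the ball into itself.

Brouwer's fixed point theorem gives positive powers with $\Psi(k)=y^*$. The transfer matrix has determinant one, so it equals $D(-\ell)$. Thus Lemma III.3 holds for the modified block, and the proof of Theorem III.4 applies unchanged.

**Size of the steps.** In the original units, each long round has step-size $\mathcal O(1/(nr))=\mathcal O((1-\beta)^2)$.

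The choice $\alpha=(1-\beta)\eta$ satisfies $\alpha\le(1-B)/L$. Since $S\ge nq$ and $\beta^m\ge q^3/2$, equation (3) gives $\bar\gamma=\mathcal O((1-\beta)^2)$. Finally, $(1-\beta)^2\le4(1-\sqrt\beta)^2$. ∎

#### 6) Proof of Theorem III.8

On these clients,

$$\Delta^t=\chi_t(\lambda)\big(\lambda\theta^{t-1}\pm(-1)^tG\big),\qquad \chi_t(\lambda)=\eta\sum_{l<J_t}(1-\eta\lambda)^l .$$

Hence $\theta^T=P(\lambda)\theta^0\pm GQ(\lambda)$ for polynomials $P$ and $Q$, where the sign records which client goes first. For one of the two orders,

$$|\theta^T|\ge\max\{|P(\lambda)\theta^0|,\ G|Q(\lambda)|\}.$$

On $[\mu,L]$, we have $0\le\lambda\chi_t(\lambda)\le1$. Thus $P(\lambda)$ and $Q(\lambda)$ are $C_1$-Lipschitz functions of $(\gamma_t)\in[0,\Gamma]^T$ in the maximum norm, for some $C_1\ge1$ independent of $\lambda$ and the $J_t$. Since $P=1$ when all step-sizes vanish, the theorem holds if $\max_t\gamma_t\le1/(2C_1)$.

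Otherwise, sort the step-sizes as $\gamma_{(1)}\ge\dots\ge\gamma_{(T)}$. Put $\gamma_{(T+1)}=0$ and $\Pi_k=\gamma_{(1)}\cdots\gamma_{(k)}$.

Suppose $\Pi_k>0$. Keep the $k$ largest step-sizes and set the others to zero. Let $d\le TJ$ be the total number of local steps in the retained rounds. The resulting $Q$ has degree $d-1$, and its leading coefficient has absolute value at least $\Pi_k\eta^d$. Indeed, the top-degree term takes a factor $\gamma_t\chi_t$ from the first retained round and $\gamma_t\lambda\chi_t$ from each later one. The idle stretches contribute factors $1+\beta+\dots+\beta^j\ge1$.

By Chebyshev's theorem, a monic polynomial of degree $d-1$ has supremum norm at least $((L-\mu)/4)^{d-1}$ on $[\mu,L]$. Restoring the discarded step-sizes gives, for some $C_2\ge0$,

$$\sup_{[\mu,L]}|Q|\ge e^{-C_2J}\Pi_k-C_1\gamma_{(k+1)} .$$

Let $\nu=e^{-C_2J}/(2C_1)$, and take the first $k$ with $\gamma_{(k+1)}\le\nu\Pi_k$. Such an index exists because $\gamma_{(T+1)}=0$. For $i<k$, we have $\nu\Pi_{i+1}>(\nu\Pi_i)^2$. Also $\nu\Pi_1\ge\nu^2$. Hence $\nu\Pi_k\ge\nu^{2^T}$, and

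$$\sup_{[\mu,L]}|Q|\ge C_1\nu\Pi_k\ge\nu^{2^T}\ge e^{-CJ}.$$

This proves the theorem. ∎
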